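# Reaching optimal elimination trees under a width bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Valid elimination trees represent classes of equivalent elimination orders of a Bayesian network, and they can be improved by swapping a node with its parent. This paper asks how much the width must be allowed to rise for swaps to reach an optimal tree. We prove that any two trees of widths $a,b\ge 2$ are connected by polynomially many swaps within width $a+b-2$, and that this bound is exact. Hence a slack of $s$ above the initial width always suffices for networks of treewidth at most $s+2$. Our main result is that, for every fixed $s\ge 0$, deciding whether it suffices is PSPACE-complete for networks of treewidth at most $s+19$, although an optimal tree for these networks can be computed directly in linear time. The case $s=0$ covers the rule of accepting only swaps that do not increase the width. We also construct networks of bounded treewidth in which the optimum is reachable, but only after exponentially many swaps.

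**Keywords:** Bayesian networks; Elimination trees; Treewidth; Local search; Reconfiguration

## 1. Introduction

The cost of variable elimination in a Bayesian network (BN) is exponential in the width of the chosen elimination order (EO). The smallest possible width is the treewidth of the network. A learner that has to guarantee tractable inference can therefore keep a good EO and repair it whenever the network changes.

Benjumeda, Bielza and Larrañaga [1] do this with *valid elimination trees* (ETs), each of which represents one class of equivalent EOs. Their repair step swaps a node with its parent, and their Algorithm 5 keeps a swap if it does not increase the width. They prove that swaps preserve validity and are cheap to compute.

Their analysis does not say where such swaps can lead. Suppose that the search starts from an ET of width $a$, may choose its swaps in any way, and may visit any ET of width at most $a+s$. We call $s$ the *slack*. How much slack is needed to reach an optimal ET, and what happens with slightly less? For a BN with $n$ variables and treewidth $t$, we prove the following.

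- If $t\le s+2$, an optimal ET is always reachable in $O(n^3)$ swaps. This fails for $t=s+3$ (Theorem 1 and Corollary 1).
- For every fixed $s$, deciding whether an optimal ET is reachable is PSPACE-complete for $t\le s+19$ (Theorem 2).
- For every fixed $s$, there are networks with $t\le s+25$ in which the optimum is reachable, but every route to it has exponential length (Theorem 3).
- Two ETs of width at most $a$, where $a\ge2$, are always connected within width $2a-2$. Deciding whether they are connected within width $2a-31$ is PSPACE-complete (Theorem 4).

The problem thus passes from trivial to PSPACE-complete within a window of constant size.

Section 2 fixes the notation and discusses earlier work. Section 3 determines the slack that always suffices. Section 4 gives the reduction and the hardness results, and Section 5 concludes. The longer proofs are in the appendices.

## 2. Background

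### 2.1. Elimination orders and valid elimination trees

Let $G$ be an undirected graph, such as the moral graph of a BN. For a set of nodes $C$, let $N(C)$ be the set of nodes outside $C$ with a neighbor in $C$. We write $C+v$ and $C-v$ for adding and removing one node.

Eliminating a node $v$ joins its neighbors pairwise and deletes it. The *cluster* of $v$ consists of $v$ and its neighbors at that moment. The width of an EO $\pi$ is the size of its largest cluster minus one. The *filled graph* $G_\pi$ joins every node to the other members of its cluster, and $\pi$ is *perfect* if $G_\pi=G$. The *territory* $C_\pi(v)$ is the component containing $v$ of the subgraph induced by $v$ and the nodes that precede it.

We use three standard facts [2,3].

- **(F1)** After a set $P$ has been eliminated, two remaining nodes are adjacent exactly when $G$ has a path between them with all inner nodes in $P$. In particular, the cluster of $v$ is $N(C_\pi(v))+v$.
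- **(F2)** $G_\pi$ is chordal and $\pi$ is perfect for it. Every cluster is a clique of $G_\pi$, and every clique of $G_\pi$ lies in a cluster.
- **(F3)** A chordal graph has a perfect EO that ends with any prescribed clique, in any prescribed order.

**Definition 1.** (Valid ET) The valid ET of $\pi$ is the rooted forest on the nodes of $G$ in which the subtree of each node $v$ consists of $C_\pi(v)$. It represents the EOs in which every node precedes its ancestors. These EOs have the same clusters, width and filled graph. The ET is *optimal* if its width is the treewidth $\mathrm{tw}(G)$.

This is the tree built by Algorithm 1 of [1], without the artificial root and the leaves that hold the potentials. Those are determined by the rest of the tree and do not affect its width. All ETs below are valid.

**Definition 2.** (Swap) Let $u$ be a child of $v$. Swapping them puts $u$ in the place of $v$ and makes $v$ a child of $u$. The children of $u$ whose cluster contains $v$ become children of $v$.

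The next definition turns any graph into a BN with at most two parents per variable.

**Definition 3.** (Network of a graph) The structure $\mathcal B(G)$ has a parentless variable for each node of $G$. For each edge $uv$, it has an *edge variable* with parents $u$ and $v$.

The moral graph of $\mathcal B(G)$ contains $G$. Eliminating the edge variables first creates clusters of size three and leaves exactly $G$. Hence $\mathcal B(G)$ has treewidth $\mathrm{tw}(G)$ whenever $\mathrm{tw}(G)\ge2$.

### 2.2. Reconfiguration of vertex covers

A *cover* is a set of nodes that meets every edge. It is *minimal* if no proper subset is a cover. A *jump* replaces one node of a cover by another node so that the result is again a cover.

**Definition 4.** (Cover instance) A cover instance $(H_0,S,T)$ consists of a graph and two covers of equal size, such that every cover reachable from $S$ by jumps is minimal. It is *positive* if $T$ is reachable from $S$.

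Covers are the complements of independent sets, for which two hardness results are available.

- Wrochna [4] proved that reachability by jumps between maximum independent sets is PSPACE-complete on graphs of bounded bandwidth, and therefore of bounded treewidth.
- Banerjee and Hoang [5, Theorem 3] proved that reachability by jumps between independent sets is PSPACE-complete at treewidth three. In their instances, every set reachable from the initial one is a maximum independent set of a fixed supergraph on the same nodes [5, Sections 1.3.2 and 5.2].

In the second case, every reachable set $I$ with $|I|\ge2$ is maximal. Indeed, if $I+v$ were independent, then all the sets $I-u+v$ would be reachable, so $I+v$ would be independent in the supergraph too. This gives the following fact.

- **(F4)** It is PSPACE-hard to decide whether a cover instance with $\mathrm{tw}(H_0)\le3$ is positive.

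Only the numerical constants 19 and 31 depend on [5]. With [4] alone, our proofs give the same theorems with other absolute constants.

### 2.3. Previous work on moving between orders

Local search over EOs is a long-standing way of estimating treewidth [6,7]. Without a width bound, the swaps of Definition 2 are the edges of the graph associahedron. Its diameter is at most quadratic [8], and finding shortest paths in it is NP-hard [9].

The closest work is by Arrighi, Fernau, de Oliveira Oliveira and Wolf [10]. They proved that two linear orders of cutwidth, or pathwidth, at most $a$ are connected by adjacent transpositions within width $2a$. Our upper bound uses a sorting argument of the same kind. For elimination width we obtain the exact bound, and we show that reachability becomes PSPACE-complete a constant below it. We know of no earlier PSPACE-hardness result or exponential lower bound for reconfiguring EOs under a width bound.

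Computing treewidth is NP-hard [11], but it takes linear time when the treewidth is bounded [12]. The hardness shown here therefore comes from the search space. Exponentially long local searches at bounded treewidth are known for a different space, that of assignments to valued constraint problems [13].

Three of our ingredients are familiar. Many common neighbors force a fill edge, as in [12]. Subdividing every edge twice preserves vertex cover problems [14]. Nested counters produce long reconfiguration sequences, as in [15].

## 3. Swaps under a width bound

**Definition 5.** ($k$-sequence) A $k$-sequence is a sequence of swaps in which every ET, including the first and the last, has width at most $k$.

### 3.1. Properties of swaps

A *transposition* exchanges two consecutive nodes of an EO. Proposition 1 allows us to describe $k$-sequences by transpositions.

**Proposition 1.** *A transposition leaves the ET unchanged or changes it by one swap. Every swap arises in this way. Any two EOs of the same ET are connected by transpositions that leave it unchanged.*

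**Proof.** Let $\pi=(P,u,v,\dots)$ and $\pi'=(P,v,u,\dots)$. Only the territories of $u$ and $v$ can differ, and they do not differ if $u\notin C_\pi(v)$. Otherwise $v$ is the parent of $u$. In $\pi'$, node $u$ takes over the old territory of $v$. The new territory of $v$ consists of $v$ and the components of $G[P]$ adjacent to it. This is the swap of $u$ and $v$.

The EOs of an ET are the linear extensions of a partial order, so they are connected by transpositions. For any child and its parent, some extension places the child immediately before the parent. □

All our lower bounds follow a large clique of the filled graph along a sequence. The next result describes the step at which such a clique is lost.

**Proposition 2.** *Let $\pi$ and $\pi'$ have width at most $k$ and differ by one transposition. Let $Q$ be a clique of $G_\pi$ but not of $G_{\pi'}$. Then there are a set $M\supseteq Q$ with $|M|\le k+2$ and two cliques $R_1,R_2\subseteq M$ of $G_{\pi'}$ such that:*

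*(a) for some two nodes of $Q$, all their common neighbors in $G$ lie in $M$;*

*(b) for every set $D$ that is connected in $G$ and disjoint from $M$, the set $N(D)\cap M$ lies in $R_1$ or in $R_2$.*

**Proof.** Write $\pi=(P,u,v,\dots)$ and $\pi'=(P,v,u,\dots)$, and let $G'$ be the graph left after eliminating $P$. The nodes $u$ and $v$ are adjacent in $G'$, since otherwise no cluster would change. Let $M$ consist of $u$, $v$ and their neighbors in $G'$.

The cluster of $v$ in $\pi$ is $M-u$, so $|M|\le k+2$. In $\pi'$, the cluster of $u$ is $R_1=M-v$. The cluster $R_2$ of $v$ consists of $v$ and its neighbors in $G'$.

All other clusters are unchanged, and $u$ is adjacent in $G_{\pi'}$ to all of $M-u$. Hence every lost edge has the form $vz$ with $z\in M\setminus R_2$. Choose such an edge inside $Q$. No other node of $Q$ lies in $P$, since its elimination would have joined $v$ to $z$ in $G'$. Each node of $Q$ is therefore $u$ or a member of the cluster of $v$ in $\pi$. This gives $Q\subseteq M$.

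For (b), if $v\notin N(D)$ then $N(D)\cap M\subseteq R_1$. Suppose that $v\in N(D)$. If $D$ had a node outside $P$, a path from $v$ through $D$ would meet a first such node. By (F1) that node would lie in $M$, which is impossible. So $D\subseteq P$, and (F1) gives $N(D)\cap M\subseteq R_2$.

For (a), a common neighbor $x\notin M$ of $v$ and $z$ would contradict (b) with $D=\{x\}$, because $v\notin R_1$ and $z\notin R_2$. □

### 3.2. The slack that always suffices

**Theorem 1.** *In any graph with $n$ nodes, two ETs of widths at most $a$ and $b$ are joined by a $k$-sequence of $O(n^3)$ swaps, where $k=\max\{a,b,a+b-2\}$. For all $a,b\ge2$, some BN has two ETs of widths $a$ and $b$ for which no smaller $k$ suffices.*

**Proof.** See Appendix A. □

**Corollary 1.** *Let $s\ge0$. In a BN of treewidth at most $s+2$, every ET of width $a$ is joined to every optimal ET by an $(a+s)$-sequence. For every $a\ge s+3$, some BN of treewidth $s+3$ has an ET of width $a$ from which no $(a+s)$-sequence reaches a width below $a-1$.*

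**Proof.** See Appendix A. □

For $s=0$, we can apply the corollary afresh whenever the width drops. Thus swaps that never increase the width can always reach the optimum at treewidth at most two. At treewidth three they can be trapped arbitrarily far from it.

## 4. Complexity of reaching an optimal elimination tree

### 4.1. Construction

We simulate jumps between covers by changes in a large clique of the filled graph. The difficulty is that spare width would let the search bypass the simulation. We prevent this with a set of *lock* nodes. The initial clique can only be broken after the whole lock has joined it, which uses up all the slack. Each lock node absorbs one unit of slack and adds at most one to the treewidth.

Let $(H_0,S,T)$ be a cover instance. Take integers $\beta\ge\max\{2,\mathrm{tw}(H_0)\}$ and $r\ge6$, and put $\gamma=\beta+10$. The first three steps give every node a color in $\{1,2,3\}$.

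**Step 1 (subdivision).** Replace each edge $uv$ of $H_0$ by a path $u,x_{uv},x_{vu},v$, and call the result $H_1$. Extend $S$ to a cover $S_1$ of $H_1$ by adding one inner node of each path. The original nodes get color 1, the inner nodes in $S_1$ get color 2, and the other inner nodes get color 3.

**Step 2 (pairs).** A *pair* is an edge on two new nodes, one of which is its *initial end*. We list the initial end and its color first. Add:

- two *goal pairs* $g_1g_1'$ and $g_2g_2'$ with colors $(2,1)$;
- two *key pairs* $p_1p_1'$ and $p_2p_2'$ with colors $(1,3)$;
- *idle pairs*, at least three with each of the colors $(1,2)$, $(1,3)$ and $(2,3)$;
- a *reserve* $Y$ of $\gamma+1$ nodes of color 2.

Let $A_0$ consist of $S_1$, $Y$ and the initial ends of all pairs, and put $w=|A_0|$. Use enough idle pairs to have
$$w\ge r+2\gamma. \tag{1}$$
For $i=1,2$, join $g_i$ to all of $T$, join $g_i'$ to all of $Y$, and join $p_i'$ to all nodes of color 2 in $A_0$. The resulting graph $H$ is properly colored. The set $A_0$ covers $H$ and has no node of color 3.

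**Step 3 (lock).** Add a set $L$ of $r$ nodes with colors 2 and 3, at least three of each. Join every node of $L$ to all of $A_0$, and call the result $F$.

**Step 4 (hubs).** For each color, add two *hubs* adjacent to all nodes of $F$ with that color. Call the result $G$.

The width bound is
$$k=w+r-1.$$
The initial EO $\pi_0$ lists the nodes of $F$ outside $A_0$, then the hubs, and then $A_0$. Since $L$ precedes $A_0$, the set $A_0$ is a clique of $G_{\pi_0}$.

The hubs force the moving clique to remain a cover. The key pairs ensure that the lock can leave the clique only at $A_0$. The goal pairs release the reserve once $T$ has been reached, and this frees enough width to apply Theorem 1.

Deleting the six hubs and $g_1,g_2,p_1',p_2'$ from $G-L$ leaves the disjoint union of $H_1$, a $K_{2,\gamma+1}$, and isolated edges and nodes. This graph has treewidth at most $\beta$. Therefore
$$\mathrm{tw}(G-L)\le\gamma,\qquad \mathrm{tw}(G)\le r+\gamma<w-1. \tag{2}$$

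### 4.2. Properties of the construction

**Lemma 1.** *The width of $\pi_0$ is at most $w+2$. If the cover instance is positive, then $\pi_0$ is joined by a $k$-sequence to every EO of $G$ of width at most $r+\gamma$.*

**Proof.** See Appendix B. □

The converse holds in every graph that contains $G$, and so it applies to moral graphs directly.

**Lemma 2.** *Let $G^*$ contain $G$ as a subgraph. Consider a $k$-sequence of $\ell$ swaps in $G^*$ whose first filled graph has $A_0$ as a clique. If its last ET has width below $w-1$, then $T$ is reachable from $S$ in at most $\ell$ jumps.*

**Proof.** See Appendix B. □

### 4.3. Hardness results

All three theorems hold for BNs with at most two parents per variable.

**Theorem 2.** *Fix $s\ge0$. Given a BN of treewidth at most $s+19$ and an ET of width $a$, it is PSPACE-complete to decide whether an $(a+s)$-sequence leads to an optimal ET.*

*The problem remains hard under the promise that $a=\Theta(n)$ and that, in negative instances, no $(a+s)$-sequence reaches a width below $a-6$. For $s=0$, the same holds if no swap may increase the current width.*

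**Proof.** See Appendix B. □

It is therefore PSPACE-hard to tell whether the best reachable width is a constant or is linear in $n$. The next result needs no complexity assumption.

**Theorem 3.** *Fix $s\ge0$. There are infinitely many BNs of treewidth at most $s+25$, each with an ET of width $a=\Theta(n)$, such that an $(a+s)$-sequence leads to an optimal ET, but every $(a+s)$-sequence that reaches a width below $a-6$ has $2^{\Omega(n)}$ swaps.*

**Proof.** See Appendix B. □

Finally, a lock almost as large as $A_0$ brings the hardness within a constant of the bound $2a-2$ in Theorem 1.

**Theorem 4.** *Fix $c\ge31$. Given a BN, an integer $a$ and two ETs of width at most $a$, it is PSPACE-complete to decide whether they are joined by a $(2a-c)$-sequence.*

**Proof.** See Appendix B. □

## 5. Conclusions and future research

For a network of treewidth $t\ge2$, a slack of $t-2$ makes an optimal ET reachable from every starting point, and no smaller slack does so in general. With a constant amount less, reachability is PSPACE-complete and the shortest route can be exponentially long. These lower bounds hold for every way of choosing the swaps. A better schedule for the optimization step of [1] cannot avoid them while it keeps the same acceptance rule.

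The results concern the worst case, with the initial ET given as input. We do not claim that the learner of [1] produces the hard ETs.

Two questions remain open. The first is the complexity for treewidth between $s+3$ and $s+18$. The second is the complexity when the width bound $k$ itself is a constant, as in the experiments of [1]. Our hard instances have constant treewidth and constant slack, but their initial width grows with $n$.

## Appendix A. Proofs of Theorem 1 and Corollary 1

We first show that two EOs can be given a common ending at no cost in width.

**Lemma 3.** *Let $\pi$ be an EO and $J$ a clique of $G$, listed in some order. At most $n^2$ transpositions lead from $\pi$ to an EO ending with $J$, without exceeding the width of $\pi$.*

**Proof.** By (F3), $G_\pi$ has a perfect EO $\sigma$ ending with $J$. Let $v$ be its first node, so that the neighbors of $v$ in $G_\pi$ form a clique. Move $v$ to the front of $\pi$, one position at a time. Every other node can only lose a later neighbor, so all these orders are perfect for $G_\pi$. Repeat with the following nodes of $\sigma$.

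A perfect EO of $G_\pi$, applied to $G$, creates only edges of $G_\pi$. By (F2), its width is at most that of $\pi$. □

**Lemma 4.** *Let $G$ be 2-connected. Let $\pi$ and $\sigma$ have widths at most $a$ and $b$, and suppose that they agree in their last two positions. Then at most $n^2$ transpositions lead from $\pi$ to $\sigma$ within width $a+b-2$.*

**Proof.** For $j=n-2,\dots,1$, move the $j$th node of $\sigma$ to the right until it reaches position $j$. At the start of round $j$, the order consists of the first $j$ nodes of $\sigma$, arranged as in $\pi$, followed by the rest of $\sigma$. Hence every prefix of every intermediate order is a set $P\cap P'$, where $P$ is a prefix of $\pi$ and $P'$ is a prefix of $\sigma$.

The last two nodes have clusters of size at most two, and $a,b\ge2$ because $G$ has a cycle. The territory $U$ of any other node is a component of some $G[P\cap P']$, where $P$ and $P'$ avoid the last two nodes.

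Let $C$ and $D$ be the components of $G[P]$ and $G[P']$ that contain $U$. They are territories of $\pi$ and $\sigma$, so $|N(C)|\le a$ and $|N(D)|\le b$. Moreover, $N(U)\subseteq N(C\cap D)$.

The function $X\mapsto|N(X)|$ is submodular, being the coverage function $|X\cup N(X)|$ minus $|X|$. The set $C\cup D$ is nonempty and misses two nodes, so 2-connectivity gives $|N(C\cup D)|\ge2$. Therefore
$$|N(U)|\le|N(C)|+|N(D)|-|N(C\cup D)|\le a+b-2.\qquad\square$$

**Proof of Theorem 1.** By Proposition 1, it suffices to connect two EOs $\pi$ and $\sigma$ by transpositions. We use induction on $n$, the case $n\le2$ being immediate.

If $G$ is 2-connected, choose an edge $J$. Apply Lemma 3 to both EOs, and then apply Lemma 4.

Otherwise $G$ is the union of two smaller induced subgraphs $G_1$ and $G_2$ that share a set $J$ of at most one node. We take $J=\emptyset$ if $G$ is disconnected. By Lemma 3, we may assume that both EOs end with $J$. In such an EO, the interleaving of $G_1-J$ and $G_2-J$ affects no cluster.

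Bring $G_1-J$ to the front. Its elimination adds no edge to $G_2$, so by induction we can transform the rest of the order into the restriction of $\sigma$ to $G_2$. The result again ends with $J$. Now bring $G_2-J$ to the front and treat $G_1$ in the same way. Finally, restore the interleaving of $\sigma$. The recursion has $O(n)$ calls, each using $O(n^2)$ transpositions of its own.

For the lower bound, take $\mathcal B(K_{a,b})$, where the sides $X$ and $X'$ have sizes $a$ and $b$. Eliminate the edge variables first. Continuing with $X'$ and then $X$ gives width $a$ and makes $X$ a clique. Continuing with $X$ and then $X'$ gives width $b$ and leaves $X$ independent.

Any $k$-sequence between these EOs must lose the clique $X$. At that step, Proposition 2(a) gives $X\cup X'\subseteq M$. Hence $a+b\le k+2$. □

**Proof of Corollary 1.** The first statement is Theorem 1 with $b$ equal to the treewidth. For the second, take the example above with $b=s+3$, which has treewidth $b$. Since $a+s<a+b-2$, no $(a+s)$-sequence loses the clique $X$. The width therefore stays at least $a-1$. □

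## Appendix B. Proofs of Theorems 2–4

We begin with the effect of the subdivision in Step 1.

**Lemma 5.**

*(a) Every cover of $H_1$ reachable from $S_1$ is minimal.*

*(b) If a cover containing $T$ is reachable from $S_1$ in $\ell$ jumps, then $T$ is reachable from $S$ in at most $\ell$ jumps.*

*(c) If $T$ is reachable from $S$, then a cover containing $T$ is reachable from $S_1$.*

**Proof.** Let $H_0$ have $m$ edges, and choose an end $u_e$ of each edge $e$. For a cover $W$ of $H_1$, let $\varphi(W)$ consist of the original nodes in $W$, together with $u_e$ for each $e$ whose two inner nodes both lie in $W$. Then $\varphi(W)$ covers $H_0$, $|\varphi(W)|\le|W|-m$, and $\varphi(S_1)=S$. Adding a node to $W$ adds at most one node to $\varphi(W)$ and removes none.

Suppose that $|W|=|S|+m$ and that $\varphi(W)$ is reachable from $S$. Then $W$ is minimal, since a smaller cover inside $W$ would map to a smaller cover inside $\varphi(W)$.

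Let $W'=W-x+y$ be obtained by a jump. Both $\varphi(W)$ and $\varphi(W')$ lie in $\varphi(W+y)$ and miss at most one of its nodes. Also $|\varphi(W')|\le|\varphi(W)|$, and by minimality $\varphi(W')$ is not a proper subset of $\varphi(W)$. So the two sets are equal or differ by a jump. Induction gives (a). It also gives (b), since $T\subseteq W$ implies $\varphi(W)=T$.

For (c), let the cover $W$ consist of a reachable cover $U$ of $H_0$ and one inner node of each path. Consider a jump from $U$ to $U-u+v$. All neighbors of $u$ other than $v$ lie in $U$, and $v$ is a neighbor of $u$ by minimality. As $v\notin U$, we have $x_{vu}\in W$.

For each neighbor $z\ne v$ of $u$, replace $x_{zu}$ by $x_{uz}$ if necessary. Then replace $u$ by $x_{uv}$, and finally $x_{vu}$ by $v$. All these steps are jumps, and the result has the same form for $U-u+v$. □

Next we turn covers of $F$ into EOs of $G$. For a cover $Q$ of $F$, let $\lambda_i(Q)$ count the nodes of $Q$ that have color $i$ or have a neighbor of color $i$ in $F-Q$. Call $Q$ *admissible* if $|Q|\le k+1$ and $\lambda_i(Q)\le k-2$ for every $i$.

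Call an EO *$Q$-regular* if it ends with the nodes of $Q$ and at most one node of $F-Q$ is preceded by a hub. We call that node *exceptional*.

**Lemma 6.** *A $Q$-regular EO has width at most $\max\{|Q|-1,\ \max_i\lambda_i(Q)+2\}$. Suppose that the admissible covers $Q$ and $Q'$ are equal, or differ by one addition, removal or jump. Then every $Q$-regular EO is joined to every $Q'$-regular EO by a $k$-sequence.*

**Proof.** The cluster of a node of $Q$ lies in $Q$. Let $C$ be the territory of any other node. Since $F-Q$ has no edges, $C$ consists of nodes of a single color $i$ and hubs for that color. So $C$ has at most $\lambda_i(Q)$ neighbors in $Q$.

It also has at most two neighbors outside $Q$. If $C$ contains no hub, it is a single node, and these neighbors are its two hubs. If $C$ contains a hub, its neighbors come after that hub. Outside $Q$, they can then only be the other hub for color $i$ and the exceptional node. This proves the width bound.

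The $Q$-regular EOs are connected among themselves by transpositions. To see this, move the exceptional node in front of the hubs, and then permute within $F-Q$, within the hubs and within $Q$.

It remains to link the two families. By symmetry, assume that $Q'\setminus Q=\{v\}$, and let $I$ be the set of nodes of $F$ outside $Q+v$. If $Q'=Q+v$, the order $(I,\text{hubs},v,Q)$ is regular for both covers. If $Q'=Q-u+v$, use the orders
$$(I,\text{hubs},v,u,Q-u)\quad\text{and}\quad(I,\text{hubs},u,v,Q-u).$$
The first is $Q$-regular, the second is $Q'$-regular, and they differ by a transposition. □

**Proof of Lemma 1.** The EO $\pi_0$ is $A_0$-regular, so its width is at most $w+2$. Suppose that the instance is positive. We proceed in three phases.

*Phase 1.* Add the nodes of $L$ to $A_0$ one at a time. All their neighbors in $F$ lie in $A_0$, so each counts only for its own color. Thus $\lambda_i\le w+r-3=k-2$, and all these covers are admissible.

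*Phase 2.* Let $A$ be a cover of $H$ with $|A|\le w$ that contains the initial ends of the idle pairs. In $A\cup L$, the initial ends of the idle pairs with colors $(2,3)$, $(1,3)$ and $(1,2)$ are not counted by $\lambda_1$, $\lambda_2$ and $\lambda_3$, respectively. Hence $\lambda_i\le w+r-3$ again, and $A\cup L$ is admissible.

Starting from $A=A_0$, make the following changes.

1. Replace each $p_i$ by $p_i'$, its only neighbor in $H$.
2. Perform the jumps of Lemma 5(c). The edges leaving $H_1$ stay covered by $g_1,g_2,p_1',p_2'$.
3. Replace each $g_i$ by $g_i'$. This is allowed because the cover now contains $T$, $p_1'$ and $p_2'$.
4. Remove the nodes of $Y$ one at a time. Their neighbors in $H$ are $g_1',g_2',p_1',p_2'$.

We obtain a cover $A^*$ of $H$ of size $w-\gamma-1$. By Lemma 6, a $k$-sequence leads from $\pi_0$ to an $(A^*\cup L)$-regular EO that ends with $L$.

*Phase 3.* Deleting $L$ from this EO gives an EO of $G-L$. By the count in Lemma 6, its width is at most $|A^*|+2=w-\gamma+1$. By Theorem 1 and (2), it can be transformed into an EO of width at most $\gamma$ within width
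$$(w-\gamma+1)+\gamma-2=w-1.$$
Keeping $L$ at the end adds at most $r$ to every width. We thus have a $k$-sequence in $G$ that reaches width at most $r+\gamma$.

Theorem 1 joins this EO to any other EO of width at most $r+\gamma$ within width $2(r+\gamma)-2$. By (1), this is less than $k$. □

**Proof of Lemma 2.** Suppose that $T$ is not reachable from $S$ in at most $\ell$ jumps. Call a cover $A$ of $H$ *$j$-standard* if it consists of $Y$, exactly one end of each pair, and a cover of $H_1$ reachable from $S_1$ in at most $j$ jumps. Such a cover has $w$ nodes, and $A_0$ is $j$-standard for every $j$.

We prove by induction that, after $j\le\ell$ swaps, the filled graph has a clique $Q$ of one of two forms:
$$Q=A_0,\qquad\text{or}\qquad Q=A\cup L\ \text{ for a $j$-standard cover } A.$$
By (F2), the last ET then has width at least $w-1$, which proves the lemma.

The claim holds for $j=0$. Let $j<\ell$, and suppose that the next swap destroys $Q$, since otherwise there is nothing to prove. Realize this swap by a transposition and apply Proposition 2 in $G^*$.

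If $Q=A_0$, then $L\subseteq M$ by part (a), and we put $A=A_0$. In both cases $A\cup L\subseteq M$. Since $|M|\le k+2=w+r+1$,
$$|M\setminus(A\cup L)|\le1. \tag{3}$$

*One of $R_1,R_2$ meets every edge of $F$ whose ends have different colors.* By (3), each color $i$ has a hub outside $M$. This hub and the nodes of color $i$ outside $M$ form a connected set $D_i$. The set $N(D_i)\cap M$ contains every node of $M$ that has color $i$ or has a neighbor of color $i$ outside $M$.

By part (b), two colors $i$ and $i'$ have these sets in the same clique $R\in\{R_1,R_2\}$. Let $xy$ be an edge of $F$ with ends of different colors. Since $A\cup L$ covers $F$, we may assume that $x\in M$. If $x$ has color $i$ or $i'$, then $x\in R$. Otherwise $y$ has one of these colors. In that case $y\in R$ if $y\in M$, and $x\in R$ if $y\notin M$.

We now find the next clique inside $R$.

- *Case 1: $L\not\subseteq R$.* A missing lock node has color 2 or 3 and is adjacent to all of $A_0$. So $R$ contains every node of color 1 in $A_0$, including $p_1$ and $p_2$. By (3), $M$ contains both ends of at most one pair. Hence $p_1'$ or $p_2'$ is outside $R$, which forces every node of color 2 in $A_0$ into $R$. Thus $A_0\subseteq R$, and $A_0$ is a clique of the new filled graph.

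- *Case 2: $L\subseteq R$.* Put $A'=R\cap V(H)$. This set covers $H$, has at most $k+1-r=w$ nodes, and has at most one node outside $A$. Let $W$ and $W'$ be the parts of $A$ and $A'$ in $H_1$.

  By Lemma 5(b), $T\not\subseteq W$. So $g_1,g_2\in A$, and therefore $g_1',g_2'\notin A$. One of $g_1',g_2'$ is then outside $A'$, which forces $Y\subseteq A'$. As $A'$ also meets every pair, counting gives $|W'|\le|W|$.

  Suppose that $|W'|<|W|$, and extend $W'$ inside $W\cup W'$ to a set of size $|W|$. This is a cover that is not minimal, and it equals $W$ or differs from $W$ by a jump. This contradicts Lemma 5(a).

  Hence $|W'|=|W|$. It follows that $A'$ has exactly one end of each pair, and that $W'$ is at most one jump from $W$. So $A'$ is $(j+1)$-standard, and $A'\cup L\subseteq R$ is a clique of the new filled graph. □

The three theorems now follow by choosing the parameters.

**Proof of Theorem 2.** An ET can be stored in polynomial space, and its width and the treewidth can be computed in polynomial space. Guessing the swaps one at a time places the problem in PSPACE, by Savitch's theorem [16].

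For hardness, take a cover instance from (F4). Build $G$ with $\beta=3$, $\gamma=13$ and $r=s+6$, using at least $|V(H_1)|$ idle pairs. Put $a=w+5$, so that $k=a+s$.

Let $G^+$ be the disjoint union of $G$ and a star with $a$ leaves. The BN is $\mathcal B(G^+)$. It has $\Theta(a)$ variables and, by (2), treewidth at most $s+19$. The initial EO lists the edge variables, then $\pi_0$, then the center of the star, and then its leaves. Its width is exactly $a$.

If the instance is negative, Lemma 2 shows that every reachable ET has width at least $w-1=a-6$. By (2), none of them is optimal.

If the instance is positive, use Lemma 1 to make the order on $G$ optimal while leaving the star untouched. Then move the center of the star to the end. This does not increase the width at any step, and it ends in an optimal ET. When $s=0$, the star holds the width at exactly $a$ during the first stage, so no swap increases the current width. □

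**Proof of Theorem 3.** We build a cover instance from $h$ counters. For $i=1,\dots,h$, take two cliques $\{c_{i,0},\dots,c_{i,4}\}$ and $\{d_{i,1},\dots,d_{i,4}\}$. Join $c_{i,p}$ to $d_{i,q}$ unless $p\in\{q-1,q\}$. For $i\ge2$, join $c_{i,0}$ and $c_{i,4}$ to every $c_{i-1,p}$ with $p\ne0$, and join $c_{i,2}$ to every $c_{i-1,p}$ with $p\ne4$.

The cliques are linked in the pattern of a tree, and two linked cliques have at most ten nodes together. So this graph $H_0$ has treewidth at most 9.

Consider the covers that omit exactly one node of each clique. They have minimum size, and every jump from one of them stays inside a clique. We say that counter $i$ has value $p$ if $c_{i,p}$ is omitted. The omitted node $d_{i,q}$ restricts this value to steps of one, and it can always be repositioned to allow the next step. The values 0 and 4 require counter $i-1$ to be at 0. The value 2 requires it to be at 4.

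Let $S$ have all counters at 0. Let $T$ have counter $h$ at 4 and the others at 0. Whenever counter $i\ge2$ travels between 0 and 4, counter $i-1$ must travel from 0 to 4 and back. Hence at least $2^h$ jumps are needed to reach $T$.

Conversely, $T$ is reachable by induction. Move counter $h$ to 1 and bring counter $h-1$ to 4. Move counter $h$ to 3, undo the moves of the lower counters, and move counter $h$ to 4.

Now apply the construction in the proof of Theorem 2 with $\beta=9$ and $O(h)$ idle pairs. The BN has $O(h)$ variables and treewidth at most $s+25$. The optimum is reachable by Lemma 1. By Lemma 2, reaching a width below $a-6$ takes at least $2^h$ swaps. □

**Proof of Theorem 4.** Membership in PSPACE follows as before. Take a cover instance from (F4), so that $\gamma=13$. The graph $H$ depends on $r$ only through (1). Build it first, with $w\ge c+1$, and then set $r=w-c+5$. We have $r\ge6$, and (1) holds because $c\ge31$. With $a=w+2$, the bound is $k=2a-c$.

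Use the BN $\mathcal B(G)$, and begin both EOs with the edge variables. The first EO continues with $\pi_0$. The second continues with an EO of $G-L$ of width at most 13, computable in linear time [12], followed by $L$. Its width is at most $r+13<w-1$. Both EOs therefore have width at most $a$. By Lemmas 1 and 2, they are joined by a $k$-sequence exactly when the cover instance is positive. □
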